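\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\wb}{\widehat{\beta}}
\newcommand{\uh}{\underline{h}_n}
\newcommand{\op}{_{\rm op}}
\newcommand{\convprob}{\stackrel{p}{\longrightarrow}}
\newcommand{\convdist}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}[1]{\medskip\noindent\textsl{Proof of #1:}\ }
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{A quarter-pinching threshold for kernel estimation in partially linear models on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model $y=x\tr\beta+g(t)+\varepsilon$, let $t$ lie on a complete Riemannian manifold of dimension $d\ge2$ with positive injectivity radius. We study the estimator of $\beta$ that Gonz\'alez-Manteiga, Henry and Rodriguez built from Pelletier's kernel weights. The curvature may be unbounded, provided that it is negative and $\delta$-pinched on each unit ball where it is large. We assume Lipschitz regression functions, a Lipschitz kernel that is positive at zero, second moment conditions on the errors, and bandwidths with $nh^d/\log n\to\infty$ and $nh^4\to0$ (so that $d\le3$). We prove that the estimator is root-$n$ asymptotically normal on all these manifolds, and for all distributions of $t$, if and only if $\delta>1/4$. The counterexample at $\delta=1/4$ has Gaussian errors, zero regression functions and a smooth, positive and bounded density. For $\delta<1/4$ the exact worst-case rate of the estimator is $n^{-\sqrt\delta}(\log n)^{d-1}$. Finally, if the volume density is left out of the weights, convergence can be arbitrarily slow on every manifold of the class whose curvature is unbounded.
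\end{abstract}

\noindent{\em Key words and phrases:} Lower bounds, Partly linear models, Pinched curvature, Riemannian manifolds, Volume density function.

\section{Introduction}

Partially linear models go back to \cite{eng}. In \cite{rob} and \cite{sp} it was shown that the linear coefficient can be estimated at the parametric rate by smoothing the response and the covariates, and then regressing residuals on residuals. Gonz\'alez-Manteiga, Henry and Rodriguez \cite{ghr} carried this method over to a covariate $t$ on a complete Riemannian manifold with positive injectivity radius. They used the smoother of Pelletier \cite{pel}, which divides a kernel of the geodesic distance by the volume density function, and stated the same normal limit as in the Euclidean case. Robust and generalized versions were studied in \cite{hr} and \cite{simo}.

The geometry does not appear in that limit, because compactness is used to control it. The hypotheses of \cite{ghr} refer to a compact set, the manifold is compact in \cite{hr}, and recent uniform results for Riemannian predictors \cite{ij} concern a compact region. On a compact set the volume density tends uniformly to one as the bandwidth shrinks. Such results therefore cannot tell how much curvature the estimator tolerates, or whether Pelletier's correction is needed.

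The purpose of this paper is to answer both questions. We put no condition on the distribution of $t$, and we let the curvature tend to $-\infty$, as long as on each unit ball where it is large it lies in an interval $[-a^2,-\delta a^2]$. With Lipschitz regression functions, a kernel that is positive at zero and the bandwidths of \cite{ghr}, the normal limit holds whenever $\delta>1/4$. It fails at $\delta=1/4$, and for $\delta<1/4$ we find the exact worst-case rate. Without the volume density, no rate at all can be guaranteed once the curvature is unbounded. These lower bounds concern the two kernel estimators; they are not minimax bounds over all procedures. We know of no earlier pinching threshold for a kernel estimator.

The closest earlier ideas come from distribution-free regression. Bounding the total weight that one observation receives by a covering argument is due to \cite{stone} and, for kernels, to \cite{dw} and \cite{ss}. Aldaz \cite{ald} characterized the metric spaces in which averages over balls satisfy such a bound for every measure. Here the total weight is unbounded on both sides of the threshold, and what decides the matter is the sum of the fourth powers of the singular values of the smoother. This sum governs a term that is bilinear in the errors, of the kind studied in \cite{cjn} for series estimators. Our example uses a logarithmic cutoff to change the curvature along a geodesic, as in Gromov's local flexibility lemma (see \cite{bh}). We pass from a sequence of bad designs to a single one in the usual way for slow-rate results, as in \cite{dev}.

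In Section 2 we recall the estimators and the geometric facts that we need. Section 3 gives the asymptotic distribution and the upper bounds. The examples and lower bounds are stated in Section 4, and the Appendix contains all the proofs.

\section{Estimators}

\subsection{Model and estimators}

Throughout, $(M,\gamma)$ is a connected and complete Riemannian manifold without boundary, of dimension $d\ge2$, with distance $d_\gamma$ and injectivity radius ${\rm inj}\,M>0$. We observe i.i.d.\ triples $(y_i,x_i,t_i)\in\R\times\R^p\times M$ such that
\begin{equation}\label{model}
y_i=x_i\tr\beta+g(t_i)+\varepsilon_i,\qquad x_{ij}=\phi_j(t_i)+\eta_{ij},\qquad 1\le i\le n,\quad 1\le j\le p.
\end{equation}
Let $X$ be the matrix with rows $x_i\tr$, let $y=(y_1,\dots,y_n)\tr$, and let $W$ be an $n\times n$ matrix of smoothing weights. Least squares of $(I-W)y$ on $(I-W)X$ gives
\begin{equation}\label{est}
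\wb=(X\tr AX)^{-1}X\tr Ay,\qquad A=(I-W)\tr(I-W).
\end{equation}
We put $\wb=0$ if the inverse does not exist.

\subsection{Review of kernel weights on Riemannian manifolds}

\subsubsection{Preliminaries}

For $u=d_\gamma(s,t)<{\rm inj}\,M$, the volume density $\theta_t(s)$ is the Jacobian determinant of $\exp_t$ at $\exp_t^{-1}(s)$. It is determined by the Jacobi equation along the minimizing geodesic from $t$ to $s$, and it does not change when $\gamma$ is multiplied by a constant. It is also symmetric, $\theta_t(s)=\theta_s(t)$; see \cite[Chapter 6]{besse}. Write
$$S(u)=(\sinh u/u)^{d-1},\qquad S(0)=1.$$
The comparison theorems of Bishop and G\"unther \cite[Section III.4]{chavel} bound $\theta$ in terms of the sectional curvatures along that geodesic. For $a>0$:
\begin{itemize}
\item if $\sec\ge-a^2$, then $\theta_t(s)\le S(au)$;
\item if $\sec\le-a^2$, then $\theta_t(s)\ge S(au)$;
\item if $\sec\le a^2$ and $au<\pi$, then $\theta_t(s)\ge(\sin(au)/(au))^{d-1}$.
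\end{itemize}
A Hadamard manifold is a complete, simply connected manifold with $\sec\le0$. Any two of its points are joined by a unique geodesic, its balls are convex, ${\rm inj}\,M=\infty$ and $\theta\ge1$. We denote by $\Hy^d$ the hyperbolic space of curvature $-1$.

\subsubsection{The weights}

Given a kernel $K$ and a bandwidth $h<{\rm inj}\,M$, Pelletier's weights are
\begin{equation}\label{weights}
W_{ij}=\frac{K(d_\gamma(t_i,t_j)/h)/\theta_{t_i}(t_j)}{\sum_{k=1}^nK(d_\gamma(t_i,t_k)/h)/\theta_{t_i}(t_k)},
\end{equation}
where the terms with distance larger than $h$ are zero. With these weights, (\ref{est}) is the estimator of \cite{ghr}, which we denote by $\wb$ or $\wb_h$. We write $\check\beta$ for the estimator obtained when $\theta$ is replaced by $1$ in (\ref{weights}).

\section{Asymptotic behavior}

Fix $0<\delta\le1$. We use the following conditions, none of which restricts the distribution of $t$.

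\begin{enumerate}
\item[$H1.$] There is $\Lambda\ge1$ such that, for every $t\in M$, either $|\sec|\le\Lambda^2$ on the ball $B(t,1)$, or $-a^2\le\sec\le-\delta a^2$ on $B(t,1)$ for some $a=a(t)>0$.
\item[$H2.$] The bandwidths $h=h_n$ satisfy $h\to0$ and $nh^d\to\infty$.
\item[$H3.$] $K:[0,\infty)\to[0,\infty)$ is Lipschitz, its support is $[0,1]$, and $K(0)>0$.
\item[$H4.$] The functions $g,\phi_1,\dots,\phi_p$ are Lipschitz with constant $L\ge0$.
\item[$H5.$] The error $\varepsilon_1$ is independent of $(x_1,t_1)$, with mean zero and variance $\sigma_\varepsilon^2\in(0,\infty)$. Moreover $E(\eta_1|t_1)=0$, $E(|\eta_1|^2\,|\,t_1)$ is bounded, and $\Sigma=E(\eta_1\eta_1\tr)$ is positive definite.
\end{enumerate}

\head{Remark 3.1.} Manifolds of bounded curvature, such as spheres, cylinders and hyperbolic spaces, satisfy $H1$ for every $\delta$. But $H1$ puts no bound on $a(t)$, and for every $\delta<1$ there are manifolds of unbounded curvature that satisfy it (see the proof of Lemma A.3). The requirement $K(0)>0$ is not listed in \cite{ghr}, but the quadratic kernel used there fulfills it.

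\medskip
For $n\ge3$ define
$$
b_n=\begin{cases}1&\text{if }\delta>1/4,\\ (\log n)^{d+1}&\text{if }\delta=1/4,\\ n^{1/2-\sqrt\delta}(\log n)^{d-1}&\text{if }\delta<1/4.\end{cases}
$$

\head{Theorem 3.1.} {\sl Under $H1$ to $H5$, for every distribution of $t$,
\begin{equation}\label{expansion}
\sqrt n(\wb-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\eta_i\varepsilon_i+O_p(L^2\sqrt n\,h^2)+o_p(b_n).
\end{equation}
Suppose in addition that $nh^4\to0$ or that $L=0$. Then
\begin{enumerate}
\item[a)] if $\delta>1/4$, $\sqrt n(\wb-\beta)\convdist N(0,\sigma_\varepsilon^2\Sigma^{-1})$;
\item[b)] if $\delta=1/4$, $\wb-\beta=o_p(n^{-1/2}(\log n)^{d+1})$;
\item[c)] if $\delta<1/4$, $\wb-\beta=o_p(n^{-\sqrt\delta}(\log n)^{d-1})$.
\end{enumerate}}

\head{Remark 3.2.} As in \cite{ghr}, the conditions $nh^d\to\infty$ and $nh^4\to0$ together force $d\le3$. The proof given there has a remainder of order $h^{-d}\log^2n$, which is not $o(\sqrt n)$ when $d\ge2$ and $nh^4\to0$. So part a) also supplies a proof for compact manifolds of dimensions two and three. It does not require $t$ to have a density.

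\section{Examples and lower bounds}

All the examples use the simplest case of the model:
\begin{equation}\label{null}
p=1,\qquad g=\phi_1=0,\qquad \eta_i,\varepsilon_i\sim N(0,1),\qquad t_i,\eta_i,\varepsilon_i\ \text{independent}.
\end{equation}
Thus $H4$ and $H5$ hold and there is no smoothing bias. Densities are taken with respect to the Riemannian volume.

\subsection{Selection of the smoothing parameter}

In \cite{ghr} the bandwidth is chosen in practice by cross-validation. To cover such rules, fix any sequence $\uh\in(0,1/4]$ with $n\uh^d/\log n\to\infty$, and let
$$\Delta_n=\inf_{\uh\le h\le1/4}|\wb_h-\beta|.$$
A lower bound for $\Delta_n$ applies to every selector with values in $[\uh,1/4]$, even to one that knows $\beta$.

\subsection{An example at and below the threshold}

\head{Theorem 4.1.} {\sl For every $d\ge2$ and $0<\delta\le1/4$ there is a $d$-dimensional Hadamard manifold satisfying $H1$ with the following properties. Assume $H3$ and (\ref{null}), and let $\uh$ be as above.
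\begin{enumerate}
\item[a)] There is a smooth, positive and bounded density of $t$ for which $\sqrt n\,\Delta_n\convprob\infty$ along a subsequence.
\item[b)] For every positive sequence $r_n=o(n^{-\sqrt\delta}(\log n)^{d-1})$ there is a smooth and positive density of $t$, possibly unbounded, for which $\Delta_n/r_n\convprob\infty$ along a subsequence.
\end{enumerate}}

Taking $\uh=h_n$ for large $n$ and using Theorem 3.1, we obtain the threshold.

\head{Corollary 4.1.} {\sl Let $d\in\{2,3\}$, assume $H3$, and let $nh^d/\log n\to\infty$ and $nh^4\to0$. The limit $\sqrt n(\wb-\beta)\convdist N(0,\sigma_\varepsilon^2\Sigma^{-1})$ holds for all manifolds and models satisfying $H1$, $H4$ and $H5$ if and only if $\delta>1/4$. If $\delta<1/4$, the error is always $o_p(n^{-\sqrt\delta}(\log n)^{d-1})$, and there is no sequence $r_n$ of smaller order such that it is always $O_p(r_n)$.}

\head{Remark 4.1.} For $d=2,3$, the example in a) satisfies the hypotheses of \cite[Theorem 3.1]{ghr} as they are written, with any compact set $M_0$. That theorem therefore needs a further condition, such as $t\in M_0$ almost surely, which may have been intended. At $\delta=1/4$ our bounds place the worst-case power of the logarithm between $d-1$ and $d+1$; we do not determine it.

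\head{Remark 4.2.} The value $1/4$ has an informal explanation. Rescale so that the curvature lies between $-1$ and $-\delta$. A sphere of radius $R$ holds about $N=e^{(d-1)R}$ separated points. The volume density between the center and each of them can be as small as
$$\Theta=S(\sqrt\delta R)\asymp N^{\sqrt\delta}/(\log N)^{d-1}.$$
A cluster of $\Theta$ observations at the center then takes a fixed share of the weight in all $N$ fits. Its errors add a term of size $N/\Theta$ to the normal equations, whose main term has size $\sqrt N$. The added term is the smaller one exactly when $\delta>1/4$.

\subsection{The estimator without the volume density}

The last result shows that Theorem 3.1 depends on Pelletier's correction. It needs no specially constructed manifold.

\head{Theorem 4.2.} {\sl Let $M$ be any manifold of unbounded curvature that satisfies $H1$ for some $\delta>0$. Assume $H2$, $H3$ and (\ref{null}). For every positive sequence $r_n\to0$ there is a smooth, positive and bounded density of $t$ for which $|\check\beta-\beta|/r_n\convprob\infty$ along a subsequence.}

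\medskip
If $\delta>1/4$, then on the same data and with the same kernel and bandwidth, $\sqrt n(\wb-\beta)\convdist N(0,1)$ by Theorem 3.1.

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d$, $\delta$ and $K$, and $\asymp$ means equality up to such constants. Put $\alpha=\sqrt\delta$. For a matrix $B$, the norms $\|B\|_F$, $\|B\|_4$ and $\|B\|\op$ are the $\ell^2$, $\ell^4$ and $\ell^\infty$ norms of its singular values. Thus
$$\|B\|_4^2=\|B\tr B\|_F,\qquad \|B\|\op\le\|B\|_4,\qquad \|B\|_4^4\le\|B\|\op^2\|B\|_F^2.$$

Assume $H1$ and $H3$. Let $h_0=\frac14\min\{1/\Lambda,{\rm inj}\,M\}$, and fix $c_0\in(0,1)$ such that $K\ge K(0)/2$ on $[0,c_0]$. Define
$$\kappa(t)=\max\Big\{\Lambda,\ \sup_{B(t,1)}|\sec|^{1/2}\Big\},\qquad r(t)=c_0\min\{h,1/\kappa(t)\}.$$
The function $\kappa$ is bounded on bounded sets. For points $t_1,\dots,t_n$ let
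$$m_i=\#\{k:d_\gamma(t_i,t_k)\le r(t_i)\},\qquad \nu=\sum_{i=1}^n\frac1{m_i}\in[1,n].$$

\head{Lemma A.1:} {\sl Assume $H1$ and $H3$. For any $t_1,\dots,t_n\in M$ and $h\le h_0$:
\begin{enumerate}
\item[i)] $\|W\|_F^2\le C\nu$ and, if $n\ge3$, $\|W\|_4^2\le C\sqrt\nu\,b_n$.
\item[ii)] For each compact set $M_0$ there is $C_0$, independent of $n$, $h$ and the points, such that $\nu\le C_0h^{-d}+\#\{i:t_i\notin M_0\}$. If all the points lie in $M_0$, then also $\|W\|\op\le C_0$.
\end{enumerate}}

\pf{Lemma A.1} If $\kappa(t)>\Lambda$, then $-\kappa(t)^2\le\sec\le-\delta\kappa(t)^2$ on $B(t,1)$. Otherwise $|\sec|\le\Lambda^2$ there. In both cases $\kappa(s)\ge\alpha\kappa(t)$ whenever $d_\gamma(s,t)<1$. In both cases the comparison theorems also give
\begin{equation}\label{comp}
c\,S(\alpha\kappa(t)u)\le\theta_t(s)=\theta_s(t)\le S(\kappa(t)u)\qquad\text{for }u=d_\gamma(s,t)\le2h_0.
\end{equation}
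In particular, a ball of radius $v\le2h_0$ has volume at least $cv^d$. By the upper bound in (\ref{comp}), each point counted by $m_i$ adds at least $K(0)/(2S(1))$ to the denominator of (\ref{weights}). Writing $\kappa_j=\kappa(t_j)$ and using the lower bound at $t=t_j$, we get
$$W_{ij}\le\frac{C}{m_i\,S(\alpha\kappa_jd_\gamma(t_i,t_j))}.$$
Since the rows of $W$ sum to one and $S\ge1$, this gives $\|W\|_F^2\le C\nu$.

Write $W=\sum_{\ell\ge0}W^{(\ell)}$, where $W^{(\ell)}$ keeps the entries with $\ell\le\kappa_jd_\gamma(t_i,t_j)<\ell+1$. Let
$$\omega_\ell=1/S(\alpha\ell)\le C(1+\ell)^{d-1}e^{-\alpha(d-1)\ell}.$$
Then $W^{(\ell)}_{ij}\le C\omega_\ell/m_i$, and so
\begin{equation}\label{frob}
\|W^{(\ell)}\|_F^2\le C\omega_\ell\,\nu.
\end{equation}

Next we bound the sum of column $j$ of $W^{(\ell)}$. Its nonzero entries come from points $t_i$ in the closed ball with center $t_j$ and radius $u=\min\{h,(\ell+1)/\kappa_j\}$. All these points have $r(t_i)\ge4v$, where $v=\alpha r(t_j)/4$. Take a maximal $2v$-separated subset of the ball, with $Q$ elements. The open balls of radius $v$ about them are disjoint and lie in $B(t_j,u+v)$. Hence (\ref{comp}) gives
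$$Q\le\frac{C}{v^d}\int_0^{u+v}\Big(\frac{\sinh\kappa_js}{\kappa_j}\Big)^{d-1}ds\le Ce^{(d-1)\ell}.$$
For the last step, if $\kappa_jh\le1$ then $v=ch$ and the integral is at most $Ch^d$. Otherwise $v=c/\kappa_j$ and the integral is at most $C\kappa_j^{-d}e^{(d-1)\ell}$.

By maximality, the ball splits into $Q$ sets of diameter at most $4v$. The sum of $1/m_i$ over the sample points of one such set is at most one. So every column sum of $W^{(\ell)}$ is at most $C\omega_\ell\min\{n,e^{(d-1)\ell}\}$. The row sums are at most one, and Schur's test yields
\begin{equation}\label{oper}
\|W^{(\ell)}\|\op^2\le C\omega_\ell\min\{n,e^{(d-1)\ell}\}.
\end{equation}
By (\ref{frob}), (\ref{oper}) and the triangle inequality,
$$\|W\|_4\le C\nu^{1/4}\sum_{\ell\ge0}(1+\ell)^{(d-1)/2}e^{-\alpha(d-1)\ell/2}\min\{n,e^{(d-1)\ell}\}^{1/4}.$$
If $\alpha>1/2$ the series is bounded uniformly in $n$. Otherwise split it at $\ell=(\log n)/(d-1)$. It is at most $C(\log n)^{(d+1)/2}$ if $\alpha=1/2$, and at most $Cn^{1/4-\alpha/2}(\log n)^{(d-1)/2}$ if $\alpha<1/2$. This proves i).

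On $M_0$ we have $r(t)\ge c_0h/\sup_{M_0}\kappa$, and $M_0$ splits into $O(h^{-d})$ sets of at most that diameter. Each of them contributes at most one to $\nu$. If all the points lie in $M_0$, then $W^{(\ell)}=0$ for $\ell>\sup_{M_0}\kappa$, and (\ref{oper}) bounds $\|W\|\op$.\fin

\medskip
The next lemma raises the curvature along many radii of a hyperbolic sphere, without touching the geodesics that join their endpoints.

\head{Lemma A.2:} {\sl Let $0<\alpha\le1/2$, let $\gamma_0$ be the metric of $\Hy^d$ and fix $s_0\in\Hy^d$. There is $R_0$ such that, for each integer $R\ge R_0$, there are a smooth metric $\gamma_R$ on $\Hy^d$ and distinct points $s_1,\dots,s_N$ at $\gamma_R$-distance $R$ from $s_0$ with the following properties.
\begin{enumerate}
\item[i)] $\gamma_0/4\le\gamma_R\le\gamma_0$, and $\gamma_R=\gamma_0$ outside the hyperbolic ball $B(s_0,R)$.
\item[ii)] The curvatures of $\gamma_R$ lie in $[-a^2,-\alpha^2a^2]$, where $a=1+1/R$.
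\item[iii)] $N\asymp e^{(d-1)R}$, and $\theta_{s_0}(s_k)$ has the same value $\Theta\asymp N^\alpha/(\log N)^{d-1}$ for all $k\ge1$.
\item[iv)] $\sum_{l=1}^N1/\theta_{s_k}(s_l)\le C$ for all $k\ge1$.
\end{enumerate}
Here $\theta$ is the volume density of $\gamma_R$.}

\pf{Lemma A.2} {\em The points.} Choose $N=\lfloor ce^{(d-1)R}\rfloor$ unit vectors $v_k$ at $s_0$, all in one open hemisphere, with $|v_k-v_l|\ge e^{-R}$ for $k\ne l$. Take $R_0\ge3$ so large that $N\ge2$, and let $s_k=\exp_{s_0}(Rv_k)$. The hyperbolic distance $d_{kl}$ between $s_k$ and $s_l$ satisfies
\begin{equation}\label{chord}
\sinh(d_{kl}/2)=\tfrac12|v_k-v_l|\sinh R.
\end{equation}
So, for fixed $k$, at most $Ce^{(d-1)u/2}$ indices $l$ have $d_{kl}\le u$. Therefore
\begin{equation}\label{leaves}
\sum_{l=1}^N\frac1{S(d_{kl})}\le C\sum_{u=0}^\infty(1+u)^{d-1}e^{-(d-1)u}e^{(d-1)u/2}\le C.
\end{equation}

Call the segments $[s_0,s_k]$ spokes, and the segments $[s_k,s_l]$ with $1\le k<l$ chords. No two of the $v_k$ are opposite, so a chord meets a spoke in at most one point. Parametrize the spokes by arc length $s\in[0,R]$. Choose a smooth $\chi:\R\to[0,1]$ with compact support in $(0,R)$, which vanishes near the parameters of all these finitely many intersections and has $\int_0^R(1-\chi)\le1$. The parts of the spokes with $s\in{\rm supp}\,\chi$ are disjoint compact sets that miss every chord. For small $\tau>0$ their closed $\tau$-neighborhoods are still disjoint, miss every chord and lie in $B(s_0,R)$.

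{\em The metric.} In Fermi coordinates about the line through a spoke, $\Hy^d=\R\times\Hy^{d-1}$ and $\gamma_0=\cosh^2\!\rho\,ds^2+\gamma'$. Here $\gamma'$ is the metric of $\Hy^{d-1}$ (with $\Hy^1=\R$) and $\rho$ is the distance to the line. Fix a smooth $\Psi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and let $\psi(\rho)=\Psi(\log\rho/\log\tau)$. Then $\psi=1$ for $\rho\le\tau^2$, $\psi=0$ for $\rho\ge\tau$, and
\begin{equation}\label{cut}
|\rho\psi'|+|\rho^2\psi''|\le C/|\log\tau|.
\end{equation}
Put $\alpha_1=\alpha(1+2/R)$, so that $\alpha a<\alpha_1<1<a$. Around each spoke replace $\gamma_0$ by
$$F^2ds^2+\gamma',\qquad F=\cosh\rho-\tfrac12(1-\alpha_1^2)\,\chi(s)\,\rho^2\psi(\rho).$$
This defines a smooth metric $\gamma_R$, and i) holds for small $\tau$.

To find its curvature, complete $\omega^0=F\,ds$ with an orthonormal coframe $(\omega^i)$ of $\gamma'$. The connection forms are those of $\gamma'$ together with $\omega^0_i=F_i\,ds$. The curvature forms are those of $\gamma'$ together with $\Omega^0_i=\sum_j(F_{ij}/F)\,\omega^j\wedge\omega^0$. Here $(F_i)$ and $(F_{ij})$ are the gradient and the Hessian of $F(s,\cdot)$ on $\Hy^{d-1}$; no derivative with respect to $s$ occurs. Thus each sectional curvature is a convex combination of $-1$ and the eigenvalues of $-(F_{ij})/F$.

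These eigenvalues are $-F_{\rho\rho}/F$ and, if $d\ge3$, $-\coth\rho\,F_\rho/F$. By (\ref{cut}), both equal
$$-1+(1-\alpha_1^2)\chi\psi+o(1)$$
uniformly as $\tau\to0$. The main term lies in $[-1,-\alpha_1^2]$, so ii) holds for small $\tau$. In particular $(\Hy^d,\gamma_R)$ is a Hadamard manifold.

{\em The volume density.} The metric is unchanged near each chord. So the chord is still the geodesic between its endpoints and $\theta_{s_k}(s_l)=S(d_{kl})$. Now iv) follows from (\ref{leaves}).

On a spoke, $F=1$ and $F_i=0$, so the spoke is still a geodesic of length $R$. Every plane tangent to it has curvature $-\alpha_1^2-(1-\alpha_1^2)(1-\chi(s))$. Hence $\Theta=(J(R)/R)^{d-1}$, where
$$J''=\{\alpha_1^2+(1-\alpha_1^2)(1-\chi)\}J,\qquad J(0)=0,\quad J'(0)=1.$$
Since $J,J'\ge0$, the function $Y=J'+\alpha_1J$ satisfies $Y'\le\{\alpha_1+(1-\chi)/\alpha_1\}Y$. Thus
$$J(R)\le\alpha_1^{-1}e^{\alpha_1R+1/\alpha_1}\le Ce^{\alpha R}.$$
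Also $\Theta\ge S(\alpha R)$ by ii). These two bounds give iii).\fin

\head{Lemma A.3:} {\sl Let $0<\delta\le1/4$. There is a Hadamard manifold $M$ that satisfies $H1$ with $\Lambda=1$ and has the following property. For all integers $q\ge R\ge R_0$, it contains infinitely many isometric copies of the ball with center $s_0$ and radius $(R+1)/q$ of $(\Hy^d,q^{-2}\gamma_R)$. All these copies are at mutual distance larger than one.}

\pf{Lemma A.3} On $\R\times\R^{d-1}$ take the complete metric $dz^2+e^{2\Phi(z)}|dw|^2$. Choose $k=\Phi'$ smooth, with $k\ge1$ and $0\le k'\le\epsilon k$, and equal to $q$ on an interval of length $20$ for every integer $q\ge1$. The sectional curvatures lie between $-k^2-k'$ and $-k^2$. On a ball of radius two, the ratio of any two of them is therefore at least $e^{-8\epsilon}/(1+\epsilon)$. Small values of $\epsilon$ give the examples mentioned in Remark 3.1. Here we take $\epsilon=1/10$, for which the ratio exceeds $1/4$.

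The slab where $k=q$ has constant curvature $-q^2$, and its middle hypersurface is unbounded. So it contains infinitely many disjoint open balls of radius $10$, each isometric to a ball of $(\Hy^d,q^{-2}\gamma_0)$. Assign infinitely many of them to each integer $R\in[R_0,q]$, and replace their metric by $q^{-2}\gamma_R$, with $s_0$ at the center. The change takes place within distance one of the centers, and no distance is more than halved. The result is a Hadamard manifold.

A new unit ball lies in an old ball of radius two. If it misses the modified regions, it is $1/4$-pinched. If it meets one, it lies in the corresponding ball of radius $10$ and is $\delta$-pinched by Lemma A.2 ii). This proves $H1$. Finally, each copy lies within old distance $2(R+1)/q\le4$ of its center, so two copies are at new distance at least $6$.\fin

\head{Lemma A.4:} {\sl Let $\eta$ and $\varepsilon$ be independent standard normal vectors and let $B\ne0$ be a fixed square matrix. For all $u>0$:
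\begin{enumerate}
\item[i)] $P(|\eta\tr B\varepsilon|\le u\|B\|_F)\le4\sqrt u$;
\item[ii)] $P(|\eta\tr B\varepsilon|>u)\le2\exp\{-\frac14\min(u^2/\|B\|_F^2,\ u/\|B\|\op)\}$.
\end{enumerate}}

\pf{Lemma A.4} Both bounds are standard. Let $\sigma_k$ be the singular values of $B$, and let $\xi=|B\tr\eta|^2/\|B\|_F^2$. For $s\ge0$,
$$Ee^{-s\xi}=\prod_k(1+2s\sigma_k^2/\|B\|_F^2)^{-1/2}\le(1+2s)^{-1/2}.$$
Taking $s=1/u$ gives $P(\xi\le u)\le e\sqrt u$. Given $\eta$, the variable $\eta\tr B\varepsilon/\|B\|_F$ is $N(0,\xi)$. If $\xi>u$, it falls in $[-u,u]$ with probability at most $\sqrt u$. This proves i).

For $|s|\le1/(2\|B\|\op)$ we have $Ee^{s\eta\tr B\varepsilon}=\prod_k(1-s^2\sigma_k^2)^{-1/2}\le e^{s^2\|B\|_F^2}$. Chernoff's bound gives ii).\fin

\head{Lemma A.5:} {\sl Assume (\ref{null}), let $M$ be noncompact, and let $Z_n$ be functions of $(t_i,\eta_i,\varepsilon_i)_{i\le n}$. Suppose that, for every smooth compactly supported density $f_0$ and every $\lambda\in(0,1/2]$, there are smooth compactly supported densities $f_n$ such that
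\begin{enumerate}
\item[i)] the support of $f_n$ eventually misses any given compact set;
\item[ii)] $Z_n\convprob\infty$ when $t_1,\dots,t_n$ have density $(1-\lambda)f_0+\lambda f_n$.
\end{enumerate}
Then there is one smooth and positive density $f$ under which $Z_n\convprob\infty$ along a subsequence. If the $f_n$ can always be chosen with $\sup f_n\to0$, then $f$ can be chosen bounded.}

\pf{Lemma A.5} From a partition of unity, take smooth densities $u_0,u_1,\dots$ whose supports are compact and locally finite, and whose sum is positive everywhere. Start with $P_0=u_0$ and $n_0=1$.

At stage $j\ge1$ choose $0<\lambda_j\le2^{-j}/n_{j-1}$ with $\lambda_j\sup u_j\le2^{-j}$. Apply the hypothesis with $\lambda=\lambda_j$ and $f_0=(1-\lambda_j)P_{j-1}+\lambda_ju_j$. We obtain $n_j>n_{j-1}$ and a density $v_j$, supported at distance at least $j$ from a fixed point, such that $P(Z_{n_j}\le j)\le1/j$ under the density $P_j=(1-\lambda_j)f_0+\lambda_jv_j$. In the bounded case we also require $\sup v_j\le1$.

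The total variation distance from $P_{j-1}$ to $P_j$ is at most $2\lambda_j$. So $P_j$ converges to a density $f$, at distance at most $2^{1-j}/n_j$ from $P_j$. Under $f$, therefore,
$$P(Z_{n_j}\le j)\le1/j+2^{1-j}.$$
The density $f$ is a locally finite combination of the $u_j$ and $v_j$. Its coefficients are positive, and at most $\lambda_j$ for $j\ge1$. Hence it is smooth and positive, and it is bounded in the bounded case.\fin

\pf{Theorem 3.1} Every distribution on $M$ gives mass arbitrarily close to one to some compact set. So Lemma A.1 ii) and $H2$ imply $\nu=o_p(n)$.

Write ${\bf g}$, $\boldsymbol\phi_j$, $\boldsymbol\eta_j$ and $\varepsilon$ for the vectors with entries $g(t_i)$, $\phi_j(t_i)$, $\eta_{ij}$ and $\varepsilon_i$. Let $X_j=\boldsymbol\phi_j+\boldsymbol\eta_j$ be column $j$ of $X$, and let a tilde denote multiplication by $I-W$. Row $i$ of $W$ is a probability vector on points within distance $h$ of $t_i$. Hence $|\widetilde{\bf g}|$ and $|\widetilde{\boldsymbol\phi}_j|$ are at most $\sqrt nLh$. In this proof $C$ may also depend on the constants in $H5$. By Lemma A.1 i),
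$$E(|\widetilde X_j-\boldsymbol\eta_j|^2\mid t_1,\dots,t_n)\le nL^2h^2+C\|W\|_F^2=o_p(n).$$
The law of large numbers and the Cauchy--Schwarz inequality now give $n^{-1}X\tr AX\convprob\Sigma$.

With probability tending to one, $\wb-\beta=(X\tr AX)^{-1}X\tr A({\bf g}+\varepsilon)$. Moreover
$$X_j\tr A({\bf g}+\varepsilon)-\boldsymbol\eta_j\tr\varepsilon=\widetilde{\boldsymbol\phi}_j\tr\widetilde{\bf g}+\widetilde{\boldsymbol\phi}_j\tr(I-W)\varepsilon+\widetilde{\bf g}\tr(I-W)\boldsymbol\eta_j+\boldsymbol\eta_j\tr(A-I)\varepsilon.$$
We bound the $L^2$ norms of the four terms given $t_1,\dots,t_n$. The first is at most $nL^2h^2$. The second and the third are at most
$$C\sqrt nLh\,(1+\|W\|\op)\le C(nL^2h^2+1+\|W\|_4^2).$$
The fourth is at most $C\|A-I\|_F\le C(\|W\|_F+\|W\|_4^2)$. By Lemma A.1 i), the sum of these bounds is at most $C(nL^2h^2+\sqrt\nu\,b_n)$. Since $\nu=o_p(n)$ and $b_n\ge1$, we obtain (\ref{expansion}). Parts a), b) and c) follow from it and the central limit theorem.\fin

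\pf{Theorem 4.1} Let $M$ be the manifold of Lemma A.3, for which $h_0=1/4$. We call the copies in that lemma stars of type $(q,R)$. Since they are convex, distances and volume densities inside a star are those of $q^{-2}\gamma_R$.

{\em The designs.} In $(\Hy^d,\gamma_R)$ choose disjoint balls $U_0,\dots,U_N$ of radius less than one about $s_0,\dots,s_N$. Take them so small that, for all $0\le k,l\le N$, the volume density on $U_k\times U_l$ is within a factor two of $\theta_{s_k}(s_l)$. Fix a smooth density $p_R$ with compact support in their union, with mass $\Theta/(N+\Theta)$ on $U_0$ and mass $1/(N+\Theta)$ on each other ball. Transferred to a star of type $(q,R)$, this distribution has density at most $q^d\sup p_R$, and its support has diameter at most $4R/q$.

Fix $f_0$, with support $M_0$, and $\lambda$ as in Lemma A.5. From now on constants may depend on them. Let $f_n$ be the average of the transferred densities over $G$ stars of type $(q,R)$ at distance larger than $n$ from $M_0$. The integers $G$, $q$ and $R$ depend on $n$, and will be chosen so that
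\begin{equation}\label{choice}
R\to\infty,\qquad \zeta:=\frac{4R}{q\uh}\to0,\qquad 1\le\mu:=\frac{\lambda n}{G(N+\Theta)}\le C.
\end{equation}
In particular $q\ge R\ge R_0$ for large $n$. Put $T_n=\sqrt G\,N/\Theta$. Since $\alpha\le1/2$ and $d\ge2$, Lemma A.2 iii) gives
\begin{equation}\label{large}
T_n/\sqrt n\asymp\sqrt N/\Theta\asymp N^{1/2-\alpha}(\log N)^{d-1}\to\infty.
\end{equation}
We claim that, under the density $(1-\lambda)f_0+\lambda f_n$,
\begin{equation}\label{claim}
1/\Delta_n=O_p(n/T_n).
\end{equation}

By (\ref{null}), $\wb_h-\beta=\eta\tr A(h)\varepsilon/\eta\tr A(h)\eta$ when the denominator is positive, which is the case whenever the numerator is nonzero. For $h\le1/4$ the matrix $W(h)$ is block diagonal. It has a block $W_0(h)$ for the points in $M_0$ and a block $W_*(h)$ for the points in the stars, and the latter has one block for each star. We use the subscripts $0$ and $*$ in the same way for $A$, $\eta$ and $\varepsilon$.

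For $0\le u\le1/\uh$, let $V(u)$ be the matrix with unit row sums whose entries are proportional to $K(u\,d_\gamma(t_i,t_j))/\theta_{t_i}(t_j)$ within each star, and zero between stars. Thus $W_*(h)=V(1/h)$. Put
$$V=V(0),\qquad A_V=(I-V)\tr(I-V),\qquad T=\|A_V\|_F.$$

{\em Step 1: $T_n/T=O_p(1)$.} Consider one star, and let $n_k$ be the number of sample points in its ball $U_k$. Then $En_0=\mu\Theta$ and $En_k=\mu$ for $k\ge1$. Let $\mathcal L$ be the set of indices of the points in $U_1\cup\dots\cup U_N$. For $i\in\mathcal L$ let $D_i=\sum_j1/\theta_{t_i}(t_j)$, where $j$ runs over the points of the star.

The counts are multinomial, so $En_kn_0\le\mu^2\Theta$ and $En_kn_l\le\mu^2+\mu$ for $k,l\ge1$. By Lemma A.2 iv),
$$E\sum_{i\in\mathcal L}D_i\le2\sum_{k\ge1}\frac{En_kn_0}{\Theta}+2\sum_{k,l\ge1}\frac{En_kn_l}{\theta_{s_k}(s_l)}\le CN.$$
Fix $z>0$, and call the star good if $n_0\ge\Theta/2$, $\#\mathcal L\ge N/2$ and $\sum_{\mathcal L}D_i\le zN$. Both $N$ and $\Theta$ tend to infinity. By the inequalities of Chebyshev and Markov, a star fails to be good with probability at most $C/z+o(1)$. By Markov's inequality again, at least half of the stars are good with probability at least $1-2C/z-o(1)$.

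For a good star let $v$ be the unit vector with entries $n_0^{-1/2}$ at the points in $U_0$ and zero elsewhere. For $i\in\mathcal L$ we have $v_i=0$ and $(Vv)_i\ge\sqrt{n_0}/(2\Theta D_i)$. By Jensen's inequality,
$$v\tr A_Vv=|(I-V)v|^2\ge\frac{n_0}{4\Theta^2}\sum_{i\in\mathcal L}\frac1{D_i^2}\ge\frac{n_0}{4\Theta^2}\,\frac{(\#\mathcal L)^3}{(\sum_{\mathcal L}D_i)^2}\ge\frac{N}{64z^2\Theta}.$$
The vectors $v$ of different stars are orthonormal, so $T^2\ge\sum_v(v\tr A_Vv)^2$. If half of the stars are good, this gives $T\ge cT_n/z^2$. As $z$ is arbitrary, Step 1 follows. By (\ref{large}), we also have $\sqrt n=o_p(T)$.

{\em Step 2: the stars, uniformly in $h$.} Within a star $d_\gamma(t_i,t_j)\le\zeta\uh$, and $\zeta\le c_0$ for large $n$. So all the kernel values within a star lie between $K(0)/2$ and $\sup K$. Since $K$ is Lipschitz, $V(u)$ is Lipschitz in $u$ and, entry by entry,
$$0\le V(u)\le CV,\qquad |V'(u)|\le C\zeta\uh V\quad\text{for almost every }u.$$
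Now $\|V\|_F\le\sqrt n$ and $V\tr V=A_V-I+V+V\tr$. Hence the derivative of $(I-V(u))\tr(I-V(u))$ has Frobenius norm at most
$$C\zeta\uh(\|V\|_F+\|V\tr V\|_F)\le C\zeta\uh(\sqrt n+T).$$
We integrate over $[0,1/\uh]$ and use $E|\eta\tr B\varepsilon|\le\|B\|_F$. This gives
$$E\Big(\sup_h|\eta_*\tr(A_*(h)-A_V)\varepsilon_*|\ \Big|\ t_1,\dots,t_n\Big)\le C\zeta(\sqrt n+T)=o_p(T).$$
Here and below, suprema and infima are over $h\in[\uh,1/4]$. In the same way, using $E|B\eta|\le\|B\|_F$,
$$\sup_h|W_*(h)\eta_*|\le|V\eta_*|+\int_0^{1/\uh}|V'(u)\eta_*|\,du=O_p(\sqrt n).$$

{\em Step 3: the compact part, uniformly in $h$.} Lemma A.1, applied to the points in $M_0$, gives for all $h\in[\uh,1/4]$
$$\|W_0(h)\|\op\le C,\qquad\|A_0(h)-I\|\op\le C,\qquad\|A_0(h)-I\|_F^2\le C\uh^{-d}=o(n/\log n).$$
By Lemma A.4 ii), the probability that $|\eta_0\tr(A_0(h)-I)\varepsilon_0|>\sqrt n$ decays faster than any power of $n$, uniformly in $h$. So, with probability tending to one, this happens at no point of a grid with spacing $n^{-5}$.

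The denominators in (\ref{weights}) are at least $K(0)$, and $\theta\ge1$. Hence the entries of $W_0(h)$ are Lipschitz in $h$ with constant $Cn/\uh$, which is at most $Cn^2$ for large $n$. Thus $\eta_0\tr A_0(h)\varepsilon_0$ is Lipschitz with constant $Cn^4|\eta||\varepsilon|=O_p(n^5)$. Since $\eta_0\tr\varepsilon_0=O_p(\sqrt n)$, we conclude that
$$\sup_h|\eta_0\tr A_0(h)\varepsilon_0|=O_p(\sqrt n)=o_p(T).$$

{\em Step 4: conclusion.} Steps 2 and 3 give
$$\inf_h|\eta\tr A(h)\varepsilon|\ge|\eta_*\tr A_V\varepsilon_*|-o_p(T),\qquad\sup_h\eta\tr A(h)\eta=O_p(n).$$
By Lemma A.4 i), applied given the design, $T/|\eta_*\tr A_V\varepsilon_*|=O_p(1)$. With Step 1 this proves (\ref{claim}).

For a), take $q=\lceil(n^{1/d}/\uh)^{1/2}\rceil$. Since $n\uh^d\to\infty$, we have $q\uh\to\infty$ and $q^d/n\to0$. Let $R\to\infty$ so slowly that
$$\zeta\to0,\qquad N+\Theta=o(n),\qquad (N+\Theta)(\sup p_R)\,q^d/n\to0,$$
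and take $G=\lfloor\lambda n/(N+\Theta)\rfloor$. Then (\ref{choice}) holds and $\sup f_n\le q^d\sup p_R/G\to0$. By (\ref{large}) and (\ref{claim}), $\sqrt n\Delta_n\convprob\infty$. Lemma A.5 with $Z_n=\sqrt n\Delta_n$ gives a).

For b), take $G=1$, let $R$ be the largest integer with $N+\Theta\le\lambda n$, and take $q$ so large that $\zeta\to0$. Then $N\asymp n$, (\ref{choice}) holds, and $T_n/n\asymp n^{-\alpha}(\log n)^{d-1}$. So $\Delta_n/r_n\convprob\infty$ by (\ref{claim}). Lemma A.5 with $Z_n=\Delta_n/r_n$ gives b).\fin

\pf{Theorem 4.2} Here $W$ and $A$ are computed with $\theta$ replaced by one. By $H3$ there is $u\in(1/2,1)$ with $K(u)>0$. Choose $0<\tau<u/2$ such that $2u-3\tau>1$ and $K\ge K(u)/2$ on $[u-2\tau,u+2\tau]$. Fix $f_0$ and $\lambda$ as in Lemma A.5, and let $n$ be so large that $h\le h_0$. Constants may depend on these choices.

Fix $N=n^3$ distinct unit vectors $v_k\in\R^d$. For a point $s_0$ with $\kappa=\kappa(s_0)>\Lambda$, identify $T_{s_0}M$ isometrically with $\R^d$ and put $s_k=\exp_{s_0}(uhv_k)$. A minimizing geodesic from $s_k$ to $s_l$ stays in the normal ball $B(s_0,2h)$, where $\sec\le-\alpha^2\kappa^2$. By Rauch's comparison theorem, it is at least as long as the curve with the same normal coordinates in constant curvature $-\alpha^2\kappa^2$. So (\ref{chord}) gives
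$$\sinh\big(\alpha\kappa\,d_\gamma(s_k,s_l)/2\big)\ge\tfrac12|v_k-v_l|\sinh(\alpha\kappa uh).$$
If $\kappa$ is large enough, this implies $d_\gamma(s_k,s_l)\ge(2u-\tau)h$ for all $1\le k<l\le N$. Since the curvature is unbounded, we can choose such an $s_0$ at distance larger than $n$ from the support of $f_0$. The balls $U_k=B(s_k,\tau h)$, $0\le k\le N$, are then disjoint, and $U_1,\dots,U_N$ are at mutual distance larger than $h$. By (\ref{comp}), each has volume at least $ch^d$.

Choose $k_n\to\infty$ with $k_n=o(nh^d)$ and $k_nr_n\to0$. Let $f_n$ be a smooth density with compact support in $\bigcup_kU_k$, which gives mass $k_n/n$ to $U_0$ and equal masses to the other balls. It can be chosen with $\sup f_n\le Ck_n/(nh^d)\to0$.

Draw the sample from $(1-\lambda)f_0+\lambda f_n$. With probability tending to one, the number $n_0$ of points in $U_0$ lies between $1$ and $k_n$, at least $\lambda n/2$ points fall in $U_1\cup\dots\cup U_N$, and no two of those share a ball. Each of the latter points has only itself and points of $U_0$ within distance $h$. Its row of $W$ therefore puts total weight at least $K(u)/(2K(0)+K(u))$ on $U_0$. Let $v$ be the unit vector with entries $n_0^{-1/2}$ at the points in $U_0$. Then
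$$\|A\|_F\ge|(I-W)v|^2\ge cn/k_n.$$
On the other hand, $E(\eta\tr A\eta\mid t_1,\dots,t_n)=\|I-W\|_F^2\le2n$. Since $\check\beta-\beta=\eta\tr A\varepsilon/\eta\tr A\eta$, Lemma A.4 i) gives $1/|\check\beta-\beta|=O_p(k_n)$. Thus $Z_n=|\check\beta-\beta|/r_n\convprob\infty$, and Lemma A.5 completes the proof.\fin

\end{document}
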